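\documentclass{llncs}

\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}

\def\Rset{\mathbb{R}}
\DeclareMathOperator*{\E}{\rm E}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\med}{med}
\newcommand{\W}{{\mathcal W}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\e}{\epsilon}
\newcommand{\K}{{\mathbf K}}
\newcommand{\hR}{\widehat R}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\dKL}{d_{\rm KL}}

\title{Limits of Distributional Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how insensitive to its sample weights an
accurate learning algorithm can be. Cortes, Mohri, Riley and
Rostamizadeh bounded this sensitivity for kernel-based regularization
and based their theory of sample selection bias correction on it. We
prove a lower bound for every algorithm and every bounded hypothesis
set, with the absolute or hinge cost. At accuracy $\e$, the stability
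coefficient for the normalized $l_2$ distance, or for the Hellinger
distance, is at least of order
$\e^{-1}\sup_{\alpha \geq 4\e}\alpha^2\sqrt{\fat(\alpha)}$, where the
fat-shattering dimension is capped at the sample size. We construct
algorithms that attain this bound, up to logarithmic factors and a
constant factor in the smallest scale. The order $1/\e$ known for
kernels is therefore attainable for dimensions as large as
$\alpha^{-4}$, and no larger. A second lower bound shows that
regularization, with any fixed regularizer, stops at $\alpha^{-2}$. The
construction rests on a rule for choosing among $M$ Lipschitz scores on
a Euclidean space at a cost of $\sqrt{\log M}$, where exponential
weights pay $\log M$.
\end{abstract}

\section{Introduction}

When a training sample is biased, the usual remedy is to give each
point a weight and to train on the weighted sample. The weights must
be estimated, and so they contain errors. One would like a learning
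algorithm whose predictions are affected as little as possible by
these errors, but which still fits the weighted sample it is given.

Cortes, Mohri, Riley and Rostamizadeh \cite{cmrr} formalized the first
requirement as \emph{distributional stability}: the cost at every point
must be a Lipschitz function of the weights, for some divergence
between weight vectors. They proved that kernel-based regularization
has this property for the $l_1$ and $l_2$ distances, and they named the
Hellinger distance and the relative entropy as other candidates. Their
$l_2$ coefficient multiplies their error bounds for both cluster-based
estimation and kernel mean matching. For a sample of size $m$ and an
algorithm tuned to accuracy $\e$, it is of order $\sqrt m/\e$ in the
worst case. This raises three questions. Can another algorithm do
better? For which hypothesis sets can this order be achieved? And is
regularization the way to achieve it?

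Earlier work on such trade-offs deals with point-based stability
\cite{be}, in which one training point is changed and which corresponds
to the $l_1$ distance. Shalev-Shwartz et al.\ \cite{ssss} made general
learning algorithms stable by subsampling. Dagan and Feldman \cite{df}
showed that, for binary classes of VC-dimension $v$, the best
point-based coefficient is of order $v/(\e m)$ up to logarithms.
Chakraborty, Luo and Barber \cite{clb} study stability and accuracy in
statistical estimation. Subsampling also gives a bound for the
Hellinger distance, of the order of the square root of the sample
complexity. We know of no better general bound for the Hellinger or
$l_2$ distance, and of no characterization of the best coefficient.

This paper answers the three questions. We measure changes of weights
by $\sqrt m\, l_2$, by the Hellinger distance, or by the square root of
the relative entropy. For each of these and for every bounded
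hypothesis set, we show that the best coefficient $\beta^*(\e)$ at
accuracy $\e$ satisfies
\begin{equation}
\label{eq:intro}
\frac{\Gamma(4\e)}{11\,\e} \leq \beta^*(\e) \leq
\widetilde O\Bigl(\frac{\Gamma(\e/128)}{\e}\Bigr),
\qquad
\Gamma(t) = \sup_{\alpha \geq t}\,\alpha^2\sqrt{\min\{\fat(\alpha), m\}}.
\end{equation}
The lower bound is for the absolute or hinge cost, and the upper bound
holds for all convex Lipschitz costs. If the fat-shattering dimension
$\fat(\alpha)$ is of order $\alpha^{-p}$ and the sample is large, then
$\beta^*(\e)$ is of order $\e^{-\max\{1,\,p/2-1\}}$ up to logarithms.
The transition thus occurs at $p = 4$, although the sample complexity
begins to deteriorate at $p = 2$.

We also show that every regularization algorithm with a fixed
regularizer has a coefficient at least of order $\e^{1-p}$. For
Lipschitz functions of three variables, for instance, the best
coefficient is $\Theta(\e^{-1})$, subsampling guarantees
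$O(\e^{-3/2})$, and regularization requires $\Omega(\e^{-2})$.

The main difficulty is to show that the square root in
\eqref{eq:intro} can be attained. Our algorithm locates a good
hypothesis one scale at a time. At each scale it must choose among $M$
candidates, whose scores depend nonlinearly on the weights because they
involve an optimization over all finer scales. We prove that this
choice can be made with sensitivity $\sqrt{\log M}$, using convex
duality and the entropy of a reversible Markov chain.

Section~\ref{sec:setting} gives the definitions.
Section~\ref{sec:lower} proves the lower bounds, starting with the
observation that the kernel bounds of \cite{cmrr} have the best
possible constants. Section~\ref{sec:upper} constructs the matching
algorithms, and Section~\ref{sec:bias} applies them to sample selection
bias correction.

\section{Stability and Accuracy on Weighted Samples}
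\label{sec:setting}

\subsection{Problem}

Let $X$ be an input space and let $Y = [-1, 1]$. A \emph{hypothesis} is
any function $h\colon X \to [-1, 1]$, and $H$ is a non-empty set of
hypotheses. The cost of $h$ at $z = (x, y)$ is
$c(h, z) = \ell(h(x), y)$, where $\ell$ is convex and $1$-Lipschitz in
its first argument. For the lower bounds only, we also assume that
\begin{equation}
\label{eq:linear}
\ell(t, y) = 1 - yt \qquad
\text{for } t \in [-1, 1] \text{ and } y \in \{-1, +1\}.
\end{equation}
The absolute cost and the hinge cost both satisfy \eqref{eq:linear}.

A weighted sample consists of a sequence $S = (z_1, \ldots, z_m)$, with
$m \geq 2$ and repetitions allowed, and a probability distribution $\W$
on $\{1, \ldots, m\}$. We write $\hR_\W(h) = \sum_i \W_i\, c(h, z_i)$.
An algorithm maps $S$ and $\W$ to a hypothesis $h_\W$. It is
\emph{proper} if $h_\W$ always lies in $H$. Throughout,
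$0 < \e \leq 1/4$, logarithms are natural, and $C$ denotes an absolute
constant that may change from line to line.

\begin{definition}
An algorithm is \emph{distributionally $\beta$-stable} for a divergence
$d$ \cite{cmrr} if, for all $S$, $\W$, $\W'$ and $z \in X \times Y$,
\begin{equation}
|c(h_\W, z) - c(h_{\W'}, z)| \leq \beta\, d(\W, \W').
\end{equation}
It is \emph{$\e$-accurate} for $H$ if
$\hR_\W(h_\W) \leq \inf_{h \in H}\hR_\W(h) + \e$ for all $S$ and $\W$.
For given $H$, $\ell$, $m$ and $d$, we denote by $\beta^*(\e)$ the
infimum of the coefficients $\beta$ of $\e$-accurate algorithms.
\end{definition}

Some condition of accuracy is needed, since an algorithm that ignores
the weights is $0$-stable.

\subsection{Divergences}

Unless stated otherwise, $d$ is any one of
\begin{equation*}
d_2 = \sqrt m\, l_2(\W, \W'), \qquad
\dH = \bigl\|\sqrt{\W} - \sqrt{\W'}\bigr\|_2, \qquad
\dKL = \Bigl(\sum_i \W_i \log\frac{\W_i}{\W'_i}\Bigr)^{1/2}.
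\end{equation*}
A coefficient $\beta$ for $d_2$ is a coefficient $\sqrt m\,\beta$ for
$l_2$. We use the standard inequalities
\begin{equation}
\label{eq:div}
l_1 \leq d_2, \qquad l_1 \leq 2\dH, \qquad
\dH^2 \leq \dKL^2 \leq \sum_i \frac{(\W_i - \W'_i)^2}{\W'_i},
\end{equation}
with $0/0 = 0$. By the second one, two distributions $\Q$ and $\Q'$ can
be coupled so as to disagree with probability at most $\dH(\Q, \Q')$.
For product distributions,
$\dH(\Q^k, \Q'^k) \leq \sqrt k\,\dH(\Q, \Q')$.

\begin{lemma}
\label{lem:dist}
Suppose that $\W$ and $\W'$ differ in $2n$ entries only, by $\delta/n$
in each. Suppose that both are at least $a/(2n) > 0$ in those entries,
and that $n \geq ma/2$. Then $d(\W, \W') \leq 2\delta/\sqrt a$.
\end{lemma}
\begin{proof}
We have $d_2^2 = 2m\delta^2/n \leq 4\delta^2/a$. The last sum in
\eqref{eq:div} is at most $2n\,(\delta/n)^2\,(2n/a) = 4\delta^2/a$.\qed
\end{proof}

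\subsection{Shattering}

Points $x_1, \ldots, x_k$ are \emph{$\alpha$-shattered} by $H$ if there
are numbers $s_1, \ldots, s_k$ such that, for every
$b \in \{-1, +1\}^k$, some $h \in H$ satisfies
\begin{equation}
\label{eq:shatter}
b_t\,(h(x_t) - s_t) \geq \alpha \qquad \text{for } t = 1, \ldots, k.
\end{equation}
The supremum of such $k$ is $\fat_H(\alpha)$. If $x_t$ and $s_t$ are
allowed to depend on $b_1, \ldots, b_{t-1}$, we speak of an
\emph{$\alpha$-shattered tree} of depth $k$ \cite{rst}. A shattered set
is a special case of a shattered tree. We write
\begin{equation}
D(\alpha) = \min\{\fat_H(\alpha), m\}, \qquad
\Gamma(t) = \sup_{\alpha \geq t}\,\alpha^2\sqrt{D(\alpha)}.
\end{equation}

\section{Lower Bounds}
\label{sec:lower}

Condition \eqref{eq:linear} is in force throughout this section. When a
construction uses fewer than $m$ points, the sample is completed with
points of weight zero.

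\subsection{Kernel-Based Hypothesis Sets}

Let $K$ be a positive definite symmetric kernel with $K(x, x) = 1$, let
$H$ be the unit ball of its reproducing kernel Hilbert space, and let
$\K$ be the kernel matrix of $S$. Take the absolute cost. Theorem~1 of
\cite{cmrr} states that the minimizer of
$F_\W(h) = \hR_\W(h) + \lambda\|h\|_K^2$ has coefficient $1/(2\lambda)$
for $l_1$ and $\lambda_{\max}^{1/2}(\K)/(2\lambda)$ for $l_2$. At equal
accuracy, neither bound can be improved in the worst case, even by a
constant factor.

\begin{proposition}
\label{prop:kernel}
For $\lambda = 2\e$, the minimizer of $F_\W$, truncated to $[-1, 1]$,
is $\e$-accurate. It has coefficient $1/(4\e)$ for $l_1$ and
$\lambda_{\max}^{1/2}(\K)/(4\e)$ for $l_2$. For every even $m$, there
is a sample on which no $\e$-accurate algorithm has a smaller
coefficient for either distance.
\end{proposition}
\begin{proof}
Let $g$ and $g'$ minimize $F_\W$ and $F_{\W'}$. By strong convexity,
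$F_\W(h) \geq F_\W(g) + \lambda\|h - g\|_K^2$ for all $h$. For
$h \in H$, this gives
\begin{equation*}
\hR_\W(g) - \hR_\W(h) \leq
\lambda\bigl(\|h\|_K^2 - \|g\|_K^2 - \|h - g\|_K^2\bigr)
\leq \lambda\|h\|_K^2/2 \leq \e.
\end{equation*}
As in \cite{cmrr}, it also gives
\begin{equation*}
2\lambda\|g - g'\|_K^2 \leq \sum_i |\W_i - \W'_i|\,|(g - g')(x_i)|
\leq \|g - g'\|_K \min\{l_1, \lambda_{\max}^{1/2}(\K)\,l_2\},
\end{equation*}
and $|(g - g')(x)| \leq \|g - g'\|_K$. Truncation increases neither the
cost nor the difference between two predictions.

For the lower bound, let $S$ consist of $m/2$ copies each of $(x, +1)$
and $(x, -1)$. Let $\W^\pm$ give each copy of $(x, y)$ the weight
$(1 \pm 2\e y)/m$. Then $\hR_{\W^\pm}(h) = 1 \mp 2\e h(x)$, and the
minimum over $H$ is $1 - 2\e$. Accuracy forces
$h_{\W^+}(x) \geq 1/2$ and $h_{\W^-}(x) \leq -1/2$. The costs at
$(x, 1)$ thus differ by at least $1$, while $l_1 = 4\e$,
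$l_2 = 4\e/\sqrt m$ and $\lambda_{\max}(\K) = m$.\qed
\end{proof}

\subsection{Arbitrary Hypothesis Sets}

For a general hypothesis set, we replace the two weightings by a cube
of weightings, as in Assouad's method \cite{assouad}.

\begin{theorem}
\label{th:lower}
For every $H$ and every $d \in \{d_2, \dH, \dKL\}$,
\begin{equation}
\beta^*(\e) \geq \frac{\Gamma(4\e)}{11\,\e}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $\alpha \geq 4\e$ with $D(\alpha) \geq 1$. Let
$k = \min\{\fat_H(\alpha), \lfloor m/2\rfloor\} \geq D(\alpha)/3$, and
let $x_1, \ldots, x_k$ be $\alpha$-shattered. Let $S$ contain
$n = \lfloor m/(2k)\rfloor \geq m/(4k)$ copies of each point
$(x_t, \pm 1)$. Set $\theta = 2\e/\alpha \leq 1/2$. For
$b \in \{-1, +1\}^k$, let $\W^b$ give each copy of $(x_t, y)$ the
weight $(1 + \theta b_t y)/(2nk)$. Then
\begin{equation*}
\hR_{\W^b}(h) = 1 - \frac{\theta}{k}\sum_{t=1}^k b_t\, h(x_t).
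\end{equation*}
Let $f_b$ be the output on $\W^b$ of an $\e$-accurate $\beta$-stable
algorithm. By \eqref{eq:shatter},
\begin{equation*}
\frac1k\sum_t b_t f_b(x_t) \geq
\frac1k\sum_t b_t s_t + \alpha - \frac{\e}{\theta}.
\end{equation*}
Averaging over a uniform $b$ shows that
$\E[b_t f_b(x_t)] \geq \alpha/2$ for some $t$. Hence there are $b$ and
$b'$, differing only in coordinate $t$, with
$f_b(x_t) - f_{b'}(x_t) \geq \alpha$. The costs of $f_b$ and $f_{b'}$
at $(x_t, 1)$ differ by the same amount. Lemma~\ref{lem:dist} with
$\delta = \theta/k$ and $a = 1/(2k)$ gives
$d(\W^b, \W^{b'}) \leq 3\theta/\sqrt k$. Therefore
$\beta \geq \alpha^2\sqrt k/(6\e) \geq
\alpha^2\sqrt{D(\alpha)}/(11\e)$.\qed
\end{proof}

\subsection{Regularization Algorithms}

A \emph{regularization algorithm} returns a minimizer of
$\hR_\W(h) + N(h)$ over all hypotheses, where $N$ takes values in
$[0, \infty]$ and is not identically infinite. The regularizer $N$ may
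depend on $H$, $m$ and $\e$. As in \cite{cmrr}, it does not depend on
the sample or the weights. It need not be convex, and ties may be
broken in any way.

For these algorithms, the square root in Theorem~\ref{th:lower}
disappears and shattered trees replace shattered sets. The proof runs a
martingale through the conjugate of $N$, a device familiar from the
theory of mirror descent \cite{sst}. What is specific to our
divergences is that each step can be tested on a different sample, in
which the current point fills about half of the positions or more.

\begin{theorem}
\label{th:reg}
Suppose that $H$ has an $\alpha$-shattered tree of depth $k$, with
$\alpha \geq 8\e$ and $1 \leq k \leq m/2$. If a regularization
algorithm is $\e$-accurate and $\beta$-stable for some
$d \in \{d_2, \dH, \dKL\}$, then
\begin{equation}
\beta \geq \frac{\alpha^2 k}{24\,\e}.
\end{equation}
\end{theorem}
\begin{proof}
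Let $e_x$ denote the functional $h \mapsto h(x)$. For a finite linear
combination $\mu$ of such functionals, let
$\Psi(\mu) = \sup_h\{\mu(h) - N(h)\}$, where $h$ ranges over all
hypotheses. The function $\Psi$ is finite and convex. If a weighted
sample has $\hR_\W = 1 - \mu$, then $h_\W$ attains the supremum, so
\begin{equation}
\label{eq:subgrad}
\Psi(\mu') \geq \Psi(\mu) + (\mu' - \mu)(h_\W)
\qquad \text{for all } \mu'.
\end{equation}
Set $\theta = 4\e/\alpha \leq 1/2$ and $\delta = \theta/k$. Draw $b$
uniformly, let $x_1, \ldots, x_k$ be the corresponding path in the
tree, and let $\mu_t = \delta\sum_{i \leq t} b_i e_{x_i}$.

We first bound the growth of $\Psi(\mu_t)$. Condition on
$b_1, \ldots, b_{t-1}$. Form a sample from the points $(x_i, b_i)$,
$i < t$, and from $n = \lfloor (m - t + 1)/2\rfloor \geq m/4$ copies of
each point $(x_t, \pm 1)$. Let $\W^\pm$ give the weight $\delta$ to
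each of the former, and the weight
$(1 - (t-1)\delta \pm y\delta)/(2n) \geq 1/(4n)$ to each copy of
$(x_t, y)$. Then $\hR_{\W^\pm} = 1 - (\mu_{t-1} \pm \delta e_{x_t})$,
and Lemma~\ref{lem:dist} with $a = 1/2$ gives
$d(\W^+, \W^-) \leq 3\delta$. By \eqref{eq:subgrad},
\begin{equation*}
\Psi(\mu_{t-1} \pm \delta e_{x_t}) \leq
\Psi(\mu_{t-1}) \pm \delta\, h_{\W^\pm}(x_t).
\end{equation*}
By stability, $h_{\W^+}(x_t) - h_{\W^-}(x_t) \leq 3\beta\delta$.
Averaging over the two signs and summing over $t$ yields
\begin{equation}
\label{eq:up}
\E[\Psi(\mu_k)] - \Psi(0) \leq \frac32\beta k\delta^2
= \frac{24\,\beta\e^2}{\alpha^2 k}.
\end{equation}

For the other direction, consider the sample formed by
$(x_1, b_1), \ldots, (x_k, b_k)$ and $(x_1, -b_1)$. Give the weight
$\delta/2$ to each of the first $k$ points, and divide the remaining
weight equally between the first point and the last. Then
$\hR_\W = 1 - \mu_k/2$. By \eqref{eq:subgrad}, accuracy and
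\eqref{eq:shatter},
\begin{equation*}
\Psi(\mu_k) \geq \Psi(\mu_k/2) + \frac12\mu_k(h_\W)
\geq \Psi(\mu_k/2) + \frac{\delta}{2}\sum_t b_t s_t
+ \frac{\theta\alpha}{2} - \e.
\end{equation*}
Since $x_t$ and $s_t$ depend only on earlier signs, $\mu_k$ and
$\sum_t b_t s_t$ have mean zero. Jensen's inequality then gives
$\E[\Psi(\mu_k)] \geq \Psi(0) + \e$. Comparing with \eqref{eq:up}
proves the theorem.\qed
\end{proof}

\section{Algorithms Attaining the Lower Bound}
\label{sec:upper}

We now show that Theorem~\ref{th:lower} gives the correct order. The
upper bounds in this section hold for any cost that is convex and
$1$-Lipschitz in the prediction.

\subsection{Stable Selection}

The basic step is to choose, at random, a nearly best one of $M$
candidates whose scores vary with a parameter. For an expected loss of
$\eta$, exponential weights do this with sensitivity of order
$(\log M)/\eta$; see \cite{emmz} for a study of such soft-max rules. If
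the scores are linear functions on a Euclidean space, adding Gaussian
noise to the parameter reduces $\log M$ to $\sqrt{\log M}$. For
nonlinear scores, that noise causes a bias that can grow with the
dimension. The next lemma obtains $\sqrt{\log M}$ for all Lipschitz
scores, in any dimension.

The passage by duality to a reversible Markov chain, and inequality
\eqref{eq:markov} below, come from Ball's work on Lipschitz extension
\cite{ball}. Bounding the distance between transition laws by the
growth of entropy is a known technique for random walks \cite{bdky}.

\begin{lemma}
\label{lem:select}
Let $A \subseteq \Rset^m$, let $u_1, \ldots, u_M\colon A \to \Rset$ be
$L$-Lipschitz for the Euclidean norm, and let $L, \eta > 0$. There are
probability distributions $P_a$ on $\{1, \ldots, M\}$, $a \in A$, such
that for all $a, b \in A$,
\begin{equation}
\label{eq:select}
\sum_i P_a(i)\,u_i(a) \leq \min_i u_i(a) + \eta, \qquad
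\dH(P_a, P_b) \leq \frac{L\sqrt{2\log M}}{\eta}\,\|a - b\|_2.
\end{equation}
\end{lemma}
\begin{proof}
Each condition defines a closed subset of a product of simplices, which
is compact. We may therefore assume that $A$ is finite, with at least
two points. For $P = (P_a)_{a \in A}$ and $a \neq b$, define
\begin{align*}
\phi_a(P) &= \sum_i P_a(i)\,u_i(a) - \min_i u_i(a) - \eta,\\
\phi_{ab}(P) &= \dH^2(P_a, P_b) - \frac{2L^2\log M}{\eta^2}\|a - b\|_2^2.
\end{align*}
These functions are convex and continuous, and we need a $P$ at which
none is positive. By the minimax theorem, it suffices to find, for any
non-negative multipliers $\pi_a$ and $\gamma_{ab}$, a $P$ with
\begin{equation}
\label{eq:dual}
\sum_a \pi_a\phi_a(P) + \sum_{a \neq b}\gamma_{ab}\phi_{ab}(P) \leq 0.
\end{equation}
The second sum is over ordered pairs. The minimum over $P$ of the
left-hand side is continuous in the multipliers, so we may take them
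all to be positive. By symmetry and scaling, we may also assume
$\gamma_{ab} = \gamma_{ba}$ and $\sum_a \pi_a = 1$.

Let $(Z_t)_{t \geq 0}$ be the continuous-time Markov chain on $A$ that
jumps from $a$ to $b$ at rate $\gamma_{ab}/\pi_a$, with
$Z_0 \sim \pi$. It is irreducible, stationary and reversible. Its
generator $\mathcal L$ satisfies
\begin{equation}
\label{eq:dirichlet}
-\langle f, \mathcal L g\rangle_\pi =
\frac12\sum_{a \neq b}\gamma_{ab}\,(f(a) - f(b))\,(g(a) - g(b)),
\end{equation}
so $-\mathcal L$ is self-adjoint and positive semidefinite on
$L_2(\pi)$. Since $1 - e^{-s} \leq s$, every $f\colon A \to \Rset$
satisfies
\begin{equation*}
\E[(f(Z_t) - f(Z_0))^2] = 2\langle f, (I - e^{t\mathcal L})f\rangle_\pi
\leq -2t\langle f, \mathcal L f\rangle_\pi.
\end{equation*}
Summing over the $m$ coordinate functions gives
\begin{equation}
\label{eq:markov}
\E\|Z_t - Z_0\|_2^2 \leq t\,\mathcal E, \qquad \text{where }
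\mathcal E = \sum_{a \neq b}\gamma_{ab}\|a - b\|_2^2.
\end{equation}

For each $a$, fix an index $i^*(a)$ that minimizes $u_i(a)$. Define
\begin{equation*}
P^t_a(i) = \Pr[\,i^*(Z_t) = i \mid Z_0 = a\,], \qquad
\tau = \frac{\eta^2}{4L^2\mathcal E}.
\end{equation*}
We show that both sums in \eqref{eq:dual} are non-positive at $P^t$,
for some $t \in (0, \tau)$.

For the first sum, the Lipschitz condition and the minimality of
$i^*(b)$ at $b$ give
$u_{i^*(b)}(a) \leq u_{i^*(a)}(a) + 2L\|a - b\|_2$. By
\eqref{eq:markov}, for every $t \leq \tau$,
\begin{equation*}
\sum_a \pi_a\phi_a(P^t) \leq 2L\E\|Z_t - Z_0\|_2 - \eta
\leq 2L\sqrt{\tau\mathcal E} - \eta = 0.
\end{equation*}

For the second sum, consider the average entropy
\begin{equation*}
\Phi(t) = -\sum_a \pi_a\sum_i P^t_a(i)\log P^t_a(i).
\end{equation*}
It is continuous and takes values in $[0, \log M]$. We may discard the
indices outside the range of $i^*$. For the others, $P^t_a(i) > 0$ when
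$t > 0$, and the function $a \mapsto P^t_a(i)$ solves
$\partial_t P^t = \mathcal L P^t$. By \eqref{eq:dirichlet},
\begin{align*}
\Phi'(t) &= \frac12\sum_{a \neq b}\gamma_{ab}\sum_i
\bigl(P^t_a(i) - P^t_b(i)\bigr)\bigl(\log P^t_a(i) - \log P^t_b(i)\bigr)\\
&\geq 2\sum_{a \neq b}\gamma_{ab}\,\dH^2(P^t_a, P^t_b).
\end{align*}
Here we used $(x - y)(\log x - \log y) \geq 4(\sqrt x - \sqrt y)^2$,
which is the Cauchy--Schwarz inequality applied to
$\int_y^x s^{-1/2}\,ds$. By the mean value theorem,
$\Phi'(t) \leq (\log M)/\tau$ for some $t \in (0, \tau)$. For that $t$,
\begin{equation*}
\sum_{a \neq b}\gamma_{ab}\,\dH^2(P^t_a, P^t_b) \leq
\frac{\log M}{2\tau} = \frac{2L^2\log M}{\eta^2}\,\mathcal E,
\end{equation*}
which says that the second sum in \eqref{eq:dual} is non-positive.\qed
\end{proof}

\subsection{Successive Refinement}

We apply Lemma~\ref{lem:select} at a sequence of scales. Hierarchies of
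randomized choices of this kind, with exponential weights at each node,
are used in online learning \cite{cggg}.

For a non-empty set $G$ of hypotheses, let $I_G(x)$ be the smallest
closed interval containing $\{g(x)\colon g \in G\}$. The \emph{width}
of $G$ is the supremum of the lengths of these intervals. We say that
$G'$ \emph{refines} $G$ if $I_{G'}(x) \subseteq I_G(x)$ for all
$x \in X$. We write $V_\W(G) = \inf_{g \in G}\hR_\W(g)$.

Let $w_j = 2^{1-j}$, and let $J$ be the least integer with
$w_J \leq \e/2$. Then $w_J > \e/4$ and $J \leq C\log(1/\e)$. Let
$\e_1, \ldots, \e_J$ be positive numbers with sum $\e/4$. Finally, let
$\Q_\W$ be the average of $\W$ and the uniform distribution on
$\{1, \ldots, m\}$.

\begin{definition}
\label{def:rule}
A \emph{refinement rule} for a sample $S$, with parameters
$(\e_j, k_j, M_j)_{j \leq J}$, starts from the single set $H$ at level
$0$. To each set $G$ at level $j - 1$ and each
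$T \in \{1, \ldots, m\}^{k_j}$, it assigns a non-empty list
$\mathcal G_j(G, T)$ of at most $M_j$ sets at level $j$. These sets
refine $G$ and have width at most $w_j$. The lists do not depend on
$\W$, and for every $\W$,
\begin{equation}
\label{eq:rule}
\E_{T \sim \Q_\W^{k_j}}\Bigl[\min_{G' \in \mathcal G_j(G, T)} V_\W(G')\Bigr]
\leq V_\W(G) + \e_j.
\end{equation}
We allow $k_j = 0$, in which case $T$ is empty.
\end{definition}

\begin{proposition}
\label{prop:chain}
Suppose that every sample has a refinement rule with parameters
$(\e_j, k_j, M_j)$. Then, for each $d \in \{d_2, \dH, \dKL\}$, there is
an $\e$-accurate algorithm with coefficient
\begin{equation}
\label{eq:chain}
\beta \leq \sum_{j=1}^J 2w_j
\Bigl(\sqrt{k_j} + \frac{6w_j\sqrt{\log M_j}}{\e_j}\Bigr).
\end{equation}
Its output is a finite convex combination of members of sets at level
$J$.
\end{proposition}
\begin{proof}
By \eqref{eq:div}, it suffices to treat $d_2$ and $\dH$. Each is a
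Euclidean distance once $\W$ is identified with $\sqrt m\,\W$ or with
$\sqrt\W$. In both cases $l_1 \leq 2d$, and
\begin{equation}
\label{eq:Q}
\dH(\Q_\W, \Q_{\W'}) \leq d(\W, \W').
\end{equation}
For $\dH$, this follows from
$|\sqrt{x + s} - \sqrt{y + s}| \leq |\sqrt x - \sqrt y|$, $s \geq 0$.
For $d_2$, it holds because all entries of $\Q_\W$ and $\Q_{\W'}$ are
at least $1/(2m)$.

Fix $S$. Consider a list $\mathcal G_j(G, T)$ and fix $g_0 \in G$. Give
each $G'$ in the list the score
\begin{equation*}
u_{G'}(\W) = V_\W(G') - \hR_\W(g_0)
= \inf_{g \in G'}\sum_i \W_i\bigl(c(g, z_i) - c(g_0, z_i)\bigr).
\end{equation*}
Since $G'$ refines $G$, each difference of costs is at most
$w_{j-1} = 2w_j$ in absolute value. The scores are therefore
$4w_j$-Lipschitz for $d$. Apply Lemma~\ref{lem:select} with
$\eta = \e_j$, and fix the resulting family of distributions
$P^{j, G, T}_\W$ on the list.

On input $\W$, start from $G_0 = H$. For $j = 1, \ldots, J$, draw
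$T_j \sim \Q_\W^{k_j}$ and then $G_j \sim P^{j, G_{j-1}, T_j}_\W$. Let
$g(G_J)$ be a member of $G_J$ that is fixed in advance. The algorithm
returns $h_\W = \E[g(G_J)]$. The process has finitely many outcomes, so
this is a finite convex combination.

\emph{Accuracy.} By \eqref{eq:rule} and \eqref{eq:select},
$\E[V_\W(G_j)] \leq \E[V_\W(G_{j-1})] + 2\e_j$. Since $G_J$ has width
at most $w_J$, we have $\hR_\W(g(G_J)) \leq V_\W(G_J) + w_J$. By the
convexity of the cost,
\begin{equation*}
\hR_\W(h_\W) \leq V_\W(H) + 2\sum_j \e_j + w_J \leq V_\W(H) + \e.
\end{equation*}

\emph{Stability.} Couple the processes for $\W$ and $\W'$, using an
optimal coupling for each draw as long as all earlier draws agree. By
\eqref{eq:Q} and \eqref{eq:select}, the probability that the first
disagreement occurs in step $j$ is at most
\begin{equation*}
\Bigl(\sqrt{k_j} + \frac{4w_j\sqrt{2\log M_j}}{\e_j}\Bigr)\, d(\W, \W').
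\end{equation*}
In that event, both final sets refine the same $G_{j-1}$, so the two
final hypotheses differ by at most $2w_j$ at every $x \in X$. If no
disagreement occurs, they are equal. Summing over $j$ bounds
$|h_\W(x) - h_{\W'}(x)|$ by $d(\W, \W')$ times the right-hand side of
\eqref{eq:chain}. The cost is $1$-Lipschitz, which completes the
proof.\qed
\end{proof}

The scale $w_j$ enters \eqref{eq:chain} twice. It limits how fast the
scores move, and it limits the effect of choosing a different
candidate. This accounts for the factor $\alpha^2$ in $\Gamma$.

\subsection{Hypothesis Sets with Uniform Covers}

When $H$ has small covers in the supremum norm, no sampling is needed
and the algorithm is proper.

\begin{theorem}
\label{th:proper}
Let $H$ be convex and let $p, \rho > 0$. Suppose that, for every
$w \in (0, 1]$, $H$ is a union of at most $\exp(\rho w^{-p})$ sets of
width at most $w$. Then, for each $d \in \{d_2, \dH, \dKL\}$ and every
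$m$, there is a proper $\e$-accurate algorithm with
\begin{equation}
\beta \leq C_p\sqrt\rho \times
\begin{cases}
\e^{-1} & \text{if } p < 4,\\
\e^{-1}\log^2(1/\e) & \text{if } p = 4,\\
\e^{1 - p/2} & \text{if } p > 4,
\end{cases}
\end{equation}
where $C_p$ depends only on $p$.
\end{theorem}
\begin{proof}
Take $k_j = 0$. Let the list for $G$ consist of the non-empty
intersections of $G$ with the members of a cover of $H$ of width $w_j$.
Then $\log M_j \leq \rho w_j^{-p}$, and the minimum in \eqref{eq:rule}
equals $V_\W(G)$. All sets are subsets of $H$, so the output lies in
$H$ by convexity. With $\e_j$ proportional to $w_j^{1 - p/4}$,
inequality \eqref{eq:chain} becomes
\begin{equation*}
\beta \leq \frac{48\sqrt\rho}{\e}\Bigl(\sum_{j=1}^J w_j^{1 - p/4}\Bigr)^2.
\end{equation*}
The sum is bounded if $p < 4$, equals $J$ if $p = 4$, and is of order
$\e^{1 - p/4}$ if $p > 4$.\qed
\end{proof}

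\begin{corollary}
\label{cor:lip}
Let $H$ be the set of $1$-Lipschitz functions from $[0, 1]^p$ to
$[-1, 1]$. Assume \eqref{eq:linear}, $\e \leq 1/16$ and
$m \geq \e^{-p}$. Up to factors depending only on $p$, $\beta^*(\e)$
equals $\e^{-1}$ for $p \leq 3$ and $\e^{1 - p/2}$ for $p \geq 5$, and
it lies between $\e^{-1}$ and $\e^{-1}\log^2(1/\e)$ for $p = 4$. Every
$\e$-accurate regularization algorithm has coefficient
$\Omega(\e^{1-p})$.
\end{corollary}
\begin{proof}
The set $H$ is convex, and it is a union of $\exp(O(w^{-p}))$ sets of
width $w$ \cite{kt}. Theorem~\ref{th:proper} gives the upper bounds.
Any assignment of the values $\pm\alpha$ to a grid of spacing $2\alpha$
extends to a member of $H$, so $\fat_H(\alpha) \geq (2\alpha)^{-p}$ for
$\alpha \leq 1$. Use the scales $\alpha = 1$ and $\alpha = 4\e$ in
Theorem~\ref{th:lower}. Use $\alpha = 8\e$ and
$k = \lceil(16\e)^{-p}\rceil \leq m/2$ in Theorem~\ref{th:reg}.\qed
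\end{proof}

Table~\ref{tab:lip} compares these orders with the guarantee given by
subsampling. Averaging the output of any algorithm over subsamples of
size $k$ drawn from $\W$ gives a coefficient of at most $2\sqrt k$ for
$\dH$. For $p \geq 3$, learning $H$ to accuracy $\e$ takes on the order
of $\e^{-p}$ points.

\begin{table}[t]
\caption{Stability coefficient for the Hellinger distance at accuracy
$\e$, for Lipschitz functions of $p$ variables. The first and last rows
also hold for $d_2$ and $\dKL$.}
\label{tab:lip}
\centering
\setlength{\tabcolsep}{9pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|lll}
\hline
 & $p = 3$ & $p = 4$ & $p \geq 5$\\
\hline
Best algorithm & $\Theta(\e^{-1})$ & $\widetilde\Theta(\e^{-1})$ & $\Theta(\e^{1-p/2})$\\
Subsampling guarantee & $O(\e^{-3/2})$ & $O(\e^{-2})$ & $O(\e^{-p/2})$\\
Any fixed regularizer & $\Omega(\e^{-2})$ & $\Omega(\e^{-3})$ & $\Omega(\e^{1-p})$\\
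\hline
\end{tabular}
\end{table}

\subsection{Arbitrary Hypothesis Sets}

A set with finite fat-shattering dimension need not have a finite cover
in the supremum norm. As Dagan and Feldman \cite{df} do for binary
classes, we build the cover on a random subsample. Such a cover is
inaccurate on a small part of the sample, and we control the width
there by clipping.

We use the covering bound of Alon et al.\ \cite{abch} in the following
form; see also \cite[Theorem~12.8]{ab}. Let $F$ be a set of
$[-1, 1]$-valued functions on a domain of at most $k$ points, and let
$0 < r \leq 1$. Then $F$ is covered by at most
\begin{equation}
\label{eq:cover}
\exp\bigl(C_0\fat_F(r/4)\log^2(2k/r)\bigr)
\end{equation}
balls of radius $r$ in the supremum norm, where $C_0$ is an absolute
constant. We also need a variant of the $\e$-net theorem \cite{hw},
which is proved in the Appendix.

\begin{lemma}
\label{lem:net}
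Let $\Q$ be a finitely supported distribution on $X$, and let
$T \sim \Q^k$. Suppose that the restriction of $G$ to any set of at
most $2k$ points of the support is covered by at most $M$ balls of
radius $r$ in the supremum norm. Fix $g \in G$ and $\zeta \geq 8/k$.
Then, with probability at least $1 - 2M2^{-\zeta k/2}$, every $f \in G$
with $|f - g| \leq 2r$ on $T$ satisfies
$\Q[\,|f - g| > 4r\,] \leq \zeta$.
\end{lemma}

\begin{theorem}
\label{th:upper}
Let $\Lambda = \log\bigl(2\max\{1, D(\e/128)\}/\e\bigr)$. For every $H$
and every $d \in \{d_2, \dH, \dKL\}$,
\begin{equation}
\beta^*(\e) \leq C\,\Lambda\log^2(1/\e)\;\frac{\Gamma(\e/128)}{\e}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $S$, and identify an index $i$ with the input $x_i$. We construct a
refinement rule with $\e_j = \e/(4J)$. Every set in it will have the
form
\begin{equation}
\label{eq:form}
G = \{x \mapsto \psi_x(h(x))\colon h \in H\},
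\qquad \text{with each } \psi_x\colon\Rset \to \Rset \text{ $1$-Lipschitz}.
\end{equation}
On any set of points, the covering numbers of such a $G$ are at most
those of $H$.

Consider a set $G$ at level $j - 1$. Put $r = w_j/8$ and
$D_j = D(r/4)$, and note that $r/4 > \e/128$. If $D_j = 0$, then no
point is $(r/4)$-shattered, so $H$ and $G$ have width at most $r/2$. In
that case we take $k_j = 0$, $M_j = 1$ and the list $\{G\}$.

Otherwise, let $\zeta = \e_j/(6w_j)$, so that
$\e/(24J) \leq \zeta < 1$, and set
\begin{equation*}
k_j = \lceil C_1 D_j\Lambda^2/\zeta\rceil, \qquad
\log M_j = C_0 D_j\log^2(4k_j/r).
\end{equation*}
Here $C_1 \geq 1$ is a constant to be chosen. We have $\Lambda \geq 1$,
$\log(2/\zeta) \leq C\Lambda$ and
$\log(4k_j/r) \leq \log C_1 + C\Lambda$, with $C$ independent of $C_1$.
Thus $\log M_j \leq C_0(\log C_1 + C)^2 D_j\Lambda^2$, whereas
$\zeta k_j \geq C_1 D_j\Lambda^2$. A large enough absolute constant
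$C_1$ therefore ensures that
\begin{equation}
\label{eq:param}
\zeta k_j \geq 8 \qquad\text{and}\qquad 2M_j2^{-\zeta k_j/2} \leq \zeta.
\end{equation}

By \eqref{eq:cover} and \eqref{eq:form}, $G$ is covered by at most
$M_j$ balls of radius $r$ on any set of at most $2k_j$ sample inputs.
Given $T$, fix such a cover on $T$, and pick one member of $G$ from
each ball that contains one. This gives a set $F_T \subseteq G$ of size
at most $M_j$, such that every $g \in G$ is within $2r$ on $T$ of some
$f \in F_T$. For $f \in F_T$, define
\begin{equation*}
g^f(x) = \med\{f(x) - 4r,\; g(x),\; f(x) + 4r\}, \qquad
G^f = \{g^f\colon g \in G\},
\end{equation*}
where $\med$ denotes the median. The list is
$\mathcal G_j(G, T) = \{G^f\colon f \in F_T\}$. Since $g^f(x)$ lies
between $g(x)$ and $f(x)$, the set $G^f$ refines $G$. It has width at
most $8r = w_j$ and is again of the form \eqref{eq:form}.

To verify \eqref{eq:rule}, fix $g \in G$, and let $f \in F_T$ be within
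$2r$ of $g$ on $T$. We have $g^f = g$ wherever $|f - g| \leq 4r$, and
$|g^f - g| \leq 2w_j$ everywhere. Hence
\begin{equation*}
V_\W(G^f) \leq \hR_\W(g^f) \leq \hR_\W(g) + 2w_j\,\W[\,|f - g| > 4r\,].
\end{equation*}
Since $\W \leq 2\Q_\W$, Lemma~\ref{lem:net} and \eqref{eq:param} show
that the last weight is at most $2\zeta$, except with probability at
most $\zeta$. Its expectation is thus at most $3\zeta$. The left-hand
side of \eqref{eq:rule} is then at most
$\hR_\W(g) + 6w_j\zeta = \hR_\W(g) + \e_j$, and we take the infimum
over $g$.

It remains to evaluate \eqref{eq:chain}. We have
$\sqrt{\log M_j} \leq C\Lambda\sqrt{D_j}$. Since $\zeta < 1$, we also
have $\sqrt{k_j} \leq C\Lambda\sqrt{D_j}/\zeta =
6C\Lambda\sqrt{D_j}\,w_j/\e_j$. Therefore
\begin{equation*}
\beta \leq \frac{C\Lambda J}{\e}\sum_{j=1}^J w_j^2\sqrt{D(w_j/32)}
\leq \frac{C\Lambda J^2}{\e}\,\Gamma(\e/128),
\end{equation*}
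which proves the theorem.\qed
\end{proof}

Theorems~\ref{th:lower} and \ref{th:upper} together give
\eqref{eq:intro}. When the fat-shattering dimension is finite, the
upper bound stays bounded as $m$ grows. The gap with regularization can
then be unbounded. The $\pm1$-valued thresholds on $[0, 1]$ have
$\fat_H \leq 1$, so $\beta^*(\e) = \widetilde O(1/\e)$. They also have
$1$-shattered trees of every depth, given by binary search. By
Theorem~\ref{th:reg}, for $\e \leq 1/8$ every $\e$-accurate
regularization algorithm has $\beta \geq \lfloor m/2\rfloor/(24\e)$.

The algorithm of Theorem~\ref{th:upper} is not proper, but its outputs
come from a set that is only slightly more complex than $H$. Unwinding
the medians shows that each member of a set at level $J$ has the form
$x \mapsto \varphi(h_1(x), \ldots, h_{J+1}(x))$ with $h_i \in H$. The
function $\varphi$ depends only on $H$ and $\e$, and it is
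$1$-Lipschitz for the supremum norm, hence for the Euclidean norm. By
the vector contraction inequality \cite{maurer}, the convex hull of all
these functions has Rademacher complexity at most $\sqrt2\,(J + 1)$
times that of $H$.

\section{Effect of Estimation Error in Bias Correction}
\label{sec:bias}

We return to the cluster-based correction studied in \cite{cmrr}. The
input space is partitioned into $k$ clusters. Each of $n$ points drawn
from the test distribution is retained in $S$ independently, with a
probability $q_i \geq 1/B$ that depends only on its cluster $i$. Let
$n_i$ and $m_i$ be the numbers of points drawn and retained in cluster
$i$. The ideal weights $\W$ are proportional to $1/q_i$, and the
estimated weights $\widehat\W$ are proportional to $n_i/m_i$. Both are
normalized to sum to one.

\begin{proposition}
\label{prop:bias}
If an algorithm is $\beta$-stable for $\dH$ on samples of every size,
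then
\begin{equation}
\E\Bigl[\sup_z |c(h_\W, z) - c(h_{\widehat\W}, z)|\Bigr]
\leq 4\beta\sqrt{\frac{k(B - 1)}{n}},
\end{equation}
where the difference is taken to be zero if $S$ is empty.
\end{proposition}
\begin{proof}
Let $\nu_i = n_i/n$ and $a_i = m_i/(q_i n)$. Let $b_i = \nu_i$ if
$m_i > 0$, and $b_i = 0$ otherwise. Both weightings are constant on
clusters, so $\dH(\W, \widehat\W)$ is the distance between the unit
vectors in the directions of $\sqrt a$ and $\sqrt b$. Normalizing a
vector at most doubles its distance to the unit vector $\sqrt\nu$.
Moreover, $|\sqrt{b_i} - \sqrt{\nu_i}| \leq |\sqrt{a_i} - \sqrt{\nu_i}|$
for every $i$. Hence
$\dH(\W, \widehat\W) \leq 4\|\sqrt a - \sqrt\nu\|_2$. Given
$n_i > 0$, the variable $a_i$ has mean $\nu_i$, and
\begin{equation*}
\E\bigl[(\sqrt{a_i} - \sqrt{\nu_i})^2 \mid n_i\bigr]
\leq \frac{\mathrm{Var}[a_i \mid n_i]}{\nu_i}
= \frac{1 - q_i}{q_i n} \leq \frac{B - 1}{n}.
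\end{equation*}
Clusters with $n_i = 0$ contribute nothing. Summing over $i$ and
applying Jensen's inequality gives the result.\qed
\end{proof}

For $k$ equally likely clusters, Theorem~2 of \cite{cmrr} gives a bound
of order $\lambda^{-1}B^2\sqrt{k\log k/n}$ for kernel-based
regularization. That bound holds with high probability and is stated
for unnormalized weights. Proposition~\ref{prop:bias} and
Theorem~\ref{th:upper} give $\widetilde O(\e^{-1})\sqrt{kB/n}$ in
expectation, for every hypothesis set with
$\fat_H(\alpha) = O(\alpha^{-4})$.

\section{Conclusion}

We determined, up to logarithmic factors and a constant factor in the
smallest scale, the best distributional stability coefficient of an
accurate algorithm for the $l_2$ distance, the Hellinger distance and
the square root of the relative entropy. The bounds of \cite{cmrr} are
exact in the worst case for kernels. Their order $1/\e$ extends to
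hypothesis sets with fat-shattering dimension $\alpha^{-4}$, but no
fixed regularizer achieves it beyond $\alpha^{-2}$.

Our algorithms are obtained from a minimax argument, and we make no
claim that they are efficient. The lower bounds use \eqref{eq:linear}
and do not cover the quadratic cost. We also do not know whether
regularizers that depend on the sample can attain \eqref{eq:intro} for
every hypothesis set.

\appendix

\section{Proof of Lemma~\ref{lem:net}}

\begin{proof}
The argument is the classical one by double sampling. Let $E_1$ be the
event that some $f \in G$ has $|f - g| \leq 2r$ on $T$ and
$\Q[\,|f - g| > 4r\,] > \zeta$. Draw $T' \sim \Q^k$ independently of
$T$. Let $E_2$ be the event that some $f \in G$ has $|f - g| \leq 2r$
on $T$ and $|f - g| > 4r$ in at least $\zeta k/2$ positions of $T'$.

Given $T$ in $E_1$, fix a function $f$ that witnesses it. The number of
positions of $T'$ with $|f - g| > 4r$ is binomial, with mean at least
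$\zeta k \geq 8$. By Chebyshev's inequality, it is at least half its
mean with probability at least $1/2$. Thus
$\Pr[E_1] \leq 2\Pr[E_2]$.

The law of $(T, T')$ is unchanged if, independently for each $i$, we
exchange the $i$th entries of $T$ and $T'$ with probability $1/2$.
Condition on the $2k$ points before the exchanges, and fix a cover of
$G$ on these points by at most $M$ balls of radius $r$. Suppose that
$E_2$ holds after the exchanges, with witness $f$. The center $v$ of a
ball containing $f$ then satisfies $|v - g| \leq 3r$ in all positions
of $T$, and $|v - g| > 3r$ in at least $\zeta k/2$ positions of $T'$.
For a fixed $v$, this requires at least $\zeta k/2$ of the pairs to
contain exactly one point with $|v - g| > 3r$, and each of these points
to land in $T'$. The probability of this is at most $2^{-\zeta k/2}$. A
union bound over the centers gives $\Pr[E_2] \leq M2^{-\zeta k/2}$.\qed
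\end{proof}

\end{document}
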